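\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[margin=1.2in]{geometry}
\setlist[enumerate,1]{label=(\alph*), itemsep=2pt, topsep=3pt}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sA}{\mathsf A}
\newcommand{\sY}{\mathsf Y}
\newcommand{\rR}{\mathcal R}
\newcommand{\mM}{\mathcal M}
\newcommand{\eE}{\mathcal E}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title[Optimal Learning with Recursive Ambiguity]
{Optimal Learning with Recursive Ambiguity:\\ A Square Root Law}
\author{Claude}
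\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how quickly an agent with Ju--Miao recursive smooth
ambiguity preferences chooses to learn. Parameters, actions and signals are
finite in number, the agent can randomize, relative risk aversion is at least
one, and $T = 1/(1-\beta)$ is the effective horizon. Under ambiguity
neutrality, every optimal policy has regret $O(\ln T)$. Under any positive
degree of ambiguity aversion, the largest regret over priors has exact order
$\sqrt T$ if some action fails to distinguish two parameters with different
optimal rewards, and is $O(\ln T)$ otherwise. When some action is uninformative,
slow learning removes the cost of ambiguity: value lies within $O(T^{-1/2})$ of
the ambiguity neutral full information value. If, in addition, each informative
action distinguishes all parameters, we obtain the leading constant and the
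asymptotic form of the optimal policy. Applications include multi-armed bandits
and the adoption of a dominant technology. For two parameters, we also prove a
version with a connected action space and no randomization.
\end{abstract}

\maketitle

\section{Introduction}

Recursive smooth ambiguity preferences describe an agent who learns about an
unknown parameter by Bayes' rule, but who dislikes uncertainty about that
parameter more than ordinary risk \citep{kmm, hm, jm}. They are widely used in
macroeconomics and finance. They include the utility of \cite{ez} as the
ambiguity neutral case and are closely tied to robust control with hidden states
\citep{hs}.

Two questions arise when such an agent makes decisions. The first is whether
dynamic programming is valid. \cite{rs} used monotone convex operators to show
that it is, in a model where beliefs are driven by an exogenous state, and the
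optimality theory for recursive preferences has since been extended considerably
(see, e.g., \citealp{ss, jn}). The second question is what optimal policies do.
It matters most when actions generate the data, because the agent then controls
the uncertainty that she dislikes. Does she still find the best action, and how
long does she take?

Under expected utility with finitely many parameters, the answer is classical.
Let $T = 1/(1-\beta)$, where $\beta$ is the discount factor, and call the
expected discounted reward lost through not knowing the parameter the
\emph{regret}. Regret is then at most of order $\ln T$, in line with \cite{lr}
and \cite{ata}.

We show that ambiguity aversion changes this order. We use the preferences of
\cite{jm}, with risk aversion at least one, in a general experimentation problem
with finitely many parameters, actions and signals. The agent can randomize. The
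findings are as follows.
\begin{enumerate}
\item Every optimal policy has regret $O(\sqrt T)$. Under ambiguity aversion,
this order is attained on an open set of priors if some action fails to
distinguish two parameters with different optimal rewards. If there is no such
action, or the agent is ambiguity neutral, regret is $O(\ln T)$
(theorem~\ref{t:regret}).
\item For an ambiguity averse agent facing a multi-armed bandit, regret has
order $\sqrt T$ at \emph{every} full support product prior. Here the arms are
drawn from a common finite set of full support distributions whose expected
rewards are not all equal (theorem~\ref{t:bandit}).
\item If some action is uninformative, a patient agent attains the ambiguity
neutral value in the limit, however ambiguity averse she is. If no action is
uninformative and optimal rewards depend on the parameter, an ambiguity averse
agent falls short of this value at almost every prior (theorem~\ref{t:value}).
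\item Suppose that some action is uninformative and that each informative action
distinguishes all parameters. Then the leading term of the loss solves an
ordinary Bellman equation. In the limit, the degree of ambiguity aversion governs
how long the agent waits between experiments, but not which experiments are
optimal (theorem~\ref{t:exact}).
\end{enumerate}

The intuition is simple. Suppose that the agent experiments with probability
$\epsilon$ in each period and otherwise takes an action that she already
understands. Her expected continuation value then varies across parameters by an
amount of order $\epsilon$, so the ambiguity premium is about $\epsilon^2 Q$ per
period for some $Q$. Waiting costs about $R/T$ per period for some $R$. An
experiment takes $1/\epsilon$ periods to arrive, and so costs $\epsilon Q +
R/(\epsilon T)$. This is smallest when $\epsilon$ has order $T^{-1/2}$. The
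incentive is present even when the familiar action is worse than the experiment
in every state (section~\ref{ss:adopt}). Thus an optimizing agent can use the
timing of information to escape the ambiguity that the model is meant to
capture.

The difficulty in making this precise is that, in general, no action is exactly
uninformative and the limit of the value function has no closed form. We prove a
H\"older estimate for the value function that is uniform in $\beta$, using the
concavity of the certainty equivalent in logarithmic units. Together with two
deviations from an optimal policy, one that speeds up experimentation and one
that slows it down, this gives matching bounds.

Several ingredients of the mechanism are known. \cite{skiadas} showed that smooth
ambiguity adjustments are of second order and vanish in Brownian and Poisson
limits. This is the closest antecedent of our argument, although there the
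arrival of information is not chosen by the agent. \cite{strz} and \cite{li}
relate ambiguity attitudes to preferences over the timing and partial release of
information, and the use of randomization against ambiguity goes back to
\cite{raiffa}. The trade-off between delay and a convex cost of information is
that of \cite{ms}, where the cost is a primitive. Here it arises from
preferences alone.

Experimentation under ambiguity has been studied with other questions in mind.
\cite{bflm} analyze convergence to self-confirming equilibria, and \cite{cchs}
compute robust policies for monetary experimentation. \cite{pour} finds the
exploration threshold in a continuous time bandit with multiplier preferences.
\cite{ej} and \cite{acm} solve stopping problems with maxmin preferences, and the
latter find prolonged learning under prior-by-prior updating. In \cite{cll}, a
square root scaling of signal precision is chosen by an adversarial nature.
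\cite{wz} bound the regret of posterior sampling algorithms built on conditional
value at risk, and \cite{fh} obtain vanishing regret for patient Bayesian agents.
We know of no earlier work that identifies the order of regret of optimal
policies under recursive smooth ambiguity.

Section~\ref{s:general} states the general results and section~\ref{s:apps}
applies them. Section~\ref{s:cont} replaces randomization with a continuum of
actions. Proofs are collected in the appendix.

\section{General Results}\label{s:general}

Let $\Theta$, $\sA$ and $\sY$ be finite sets of \emph{parameters},
\emph{actions} and \emph{signals}. The true parameter $\theta$ is fixed and
unknown. In each period the agent holds a belief $\mu$ on $\Theta$ and chooses a
lottery $\alpha$ on $\sA$. An action $a$ is drawn from $\alpha$ and a signal $y$
from $p_\theta(\cdot \mid a)$. The agent observes $(a,y)$, consumes $c(a,y) > 0$
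and moves to the posterior $\mu' = \mu^{a,y}$. (We set $\mu^{a,y} = \mu$ if $y$
has probability zero given $\mu$ and $a$.) Action $a$ \emph{separates} $\theta$
and $\tilde\theta$ if $p_\theta(\cdot \mid a) \neq p_{\tilde\theta}(\cdot \mid
a)$. An action that separates no pair is called \emph{safe}.

Following \cite{jm}, lifetime utility obeys
\begin{equation*}
    U_t = \left[ (1-\beta) c_t^{1-\rho} + \beta \, \rR_t(U_{t+1})^{1-\rho}
    \right]^{\frac{1}{1-\rho}},
    \quad
    \rR_t(U) = \Big\{ \sum_\theta \mu_t(\theta)
    \big( \EE^\theta_t U^{1-\gamma} \big)^{\frac{1-\eta}{1-\gamma}}
    \Big\}^{\frac{1}{1-\eta}},
\end{equation*}
with the usual logarithmic forms when a coefficient equals one. Here $1/\rho$ is
the elasticity of intertemporal substitution and $\gamma$ is risk aversion. The
agent is ambiguity averse if $\eta > \gamma$ and has Epstein--Zin preferences if
$\eta = \gamma$. The lottery over actions has known odds and is integrated in
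the inner expectation. The next assumption is maintained throughout.

\begin{assumption}\label{a:base}
We have $\rho > 0$ and $1 \leq \gamma \leq \eta$. There are at least two
parameters, and any two are separated by some action.
\end{assumption}

Let $u_s(x) = x^{1-s}/(1-s)$, with $u_1 = \ln$, and put
\begin{equation*}
    \delta = 1-\beta, \qquad T = 1/\delta, \qquad
    h = u_\rho \circ u_\gamma^{-1}, \qquad \phi = u_\eta \circ u_\gamma^{-1}.
\end{equation*}
We measure value by $v = u_\gamma(\rR_t(U_{t+1}))$, which lies in $J :=
u_\gamma([\min c, \max c])$. The Bellman equation is
\begin{equation}\label{eq:bellman}
    v(\mu) = \max_\alpha \Phi_\mu(z^\alpha),
    \qquad
    \Phi_\mu(z) := \phi^{-1} \Big( \sum_\theta \mu(\theta) \phi(z_\theta) \Big),
\end{equation}
where $z^\alpha = \sum_a \alpha(a) z^a$ and
\begin{equation*}
    z^a_\theta = \sum_y p_\theta(y \mid a) \,
    h^{-1} \big( \delta u_\rho(c(a,y)) + \beta h(v(\mu^{a,y})) \big).
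\end{equation*}
A \emph{policy} is a Borel map $\sigma$ from beliefs to lotteries. Its value
solves \eqref{eq:bellman} with $\alpha = \sigma(\mu)$ in place of the maximum. A
policy is \emph{optimal} if its value is greatest at every belief. The following
counterpart of the results of \cite{rs} is routine.

\begin{proposition}\label{p:dp}
Each policy has exactly one value among the Borel functions into $J$. The
Bellman equation has exactly one continuous solution $v$ with values in $J$.
Optimal policies exist and have value $v$. They are precisely the policies that
attain the maximum in \eqref{eq:bellman} at every belief.
\end{proposition}

From now on $v$ is this solution, and $(\mu_t, a_t)$ are the beliefs and actions
generated by an optimal policy from the prior $\mu_0 = \mu$. All bounds below
hold for $\beta$ sufficiently close to one and for every optimal policy. The
letter $C$ stands for positive constants that depend on the primitives, including
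$\rho$, $\gamma$ and $\eta$, but not on $\beta$ or the policy. We write $x
\lesssim \tilde x$ for $x \leq C \tilde x$, and $x \asymp \tilde x$ if also
$\tilde x \lesssim x$. Constants depend on the prior only in statements about a
fixed prior.

\subsection{Regret}

Define expected and optimal rewards by
\begin{equation*}
    r_\theta(a) = \sum_y p_\theta(y \mid a) u_\rho(c(a,y))
    \quad \text{and} \quad
    r^*_\theta = \max_a r_\theta(a).
\end{equation*}
A sufficiently patient agent who knows $\theta$ uses only maximizers of
$r_\theta$, whatever the values of $\gamma$ and $\eta$ (see \eqref{eq:taylor}
below). We therefore define \emph{regret} as
\begin{equation*}
    \Reg(\mu) = \EE \sum_{t \geq 0} \beta^t \big( r^*_\theta - r_\theta(a_t) \big),
\end{equation*}
where $\theta$ is drawn from $\mu$. Up to constants, this is the expected
discounted number of periods in which a wrong action is taken. Call the problem
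\emph{confounded} if some action fails to separate two parameters with
$r^*_\theta \neq r^*_{\tilde\theta}$.

\begin{theorem}\label{t:regret}
Under assumption~\ref{a:base}, the following statements hold.
\begin{enumerate}
\item $\Reg(\mu) \lesssim \sqrt T$ uniformly in $\mu$.
\item If $\eta = \gamma$, or the problem is not confounded, then $\Reg(\mu)
\lesssim \ln T$ uniformly in $\mu$.
\item If $\eta > \gamma$ and the problem is confounded, then $\Reg(\mu) \asymp
\sqrt T$ on a nonempty open set of priors that does not depend on $\beta$.
\end{enumerate}
\end{theorem}

\subsection{The Cost of Ambiguity}

The value of a known parameter $\theta$ tends to $g_\theta :=
h^{-1}(r^*_\theta)$ as $\beta \to 1$. The \emph{ambiguity neutral full
information value} is
\begin{equation*}
    \bar v(\mu) := \sum_\theta \mu(\theta) g_\theta,
\end{equation*}
which does not depend on $\eta$. For a vector $z$ indexed by $\Theta$, let
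$\Var_\mu(z)$ and $\sd_\mu(z)$ be its variance and standard deviation under
$\mu$.

\begin{theorem}\label{t:value}
Under assumption~\ref{a:base}, the following statements hold.
\begin{enumerate}
\item If $\eta = \gamma$, then $|\bar v - v| \lesssim (\ln T)/T$.
\item If $\eta > \gamma$ and some action is safe, then, for each fixed $\mu$
with $\Var_\mu(g) > 0$,
\begin{equation*}
    \bar v(\mu) - v(\mu) \asymp T^{-1/2}
    \quad \text{and} \quad
    \Reg(\mu) \asymp \sqrt T.
\end{equation*}
Moreover, $\EE \Var_{\mu_t}(g) \geq \Var_\mu(g) - C t/\sqrt T$ for all $t$.
\item If $\eta > \gamma$, no action is safe and $g$ is not constant, then
$\liminf_{\beta \to 1} \{\bar v(\mu) - v(\mu)\} > 0$ for Lebesgue almost every
$\mu$.
\end{enumerate}
\end{theorem}

The last inequality in (b) says that the agent takes at least order $\sqrt T$
periods to resolve any fixed fraction of her uncertainty about $g_\theta$.

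\subsection{Exact Asymptotics}

Sharper results are available under an identification condition.

\begin{assumption}\label{a:id}
We have $\eta > \gamma$ and some action is safe. Every action that is not safe
separates all pairs of distinct parameters.
\end{assumption}

The separation requirement is automatic with two parameters, and it holds for
generic signal distributions of the actions that are not safe. We call these
actions \emph{experiments}. Let $r_0$ be the highest expected reward of a safe
action. For a lottery $\nu$ over experiments, let $x^\nu_\theta$ be the
expectation of $\bar v(\mu')$ when $\nu$ is used at $\mu$ and $\theta$ is true.
Set
\begin{equation*}
    R(\mu) = \frac{h(\bar v(\mu)) - r_0}{h'(\bar v(\mu))}
    \quad \text{and} \quad
    Q(\mu,\nu) = \frac{\eta-\gamma}{2} \,
    \big[ u_\gamma^{-1}(\bar v(\mu)) \big]^{\gamma-1} \Var_\mu(x^\nu).
\end{equation*}
Both are nonnegative. Consider the undiscounted, additive Bellman equation
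\begin{equation}\label{eq:limit}
    w(\mu) = \min_\nu \Big\{ 2\sqrt{R(\mu) Q(\mu,\nu)} + \EE_\nu w(\mu') \Big\},
\end{equation}
where $\EE_\nu$ is the ordinary Bayesian expectation given $\mu$ and $\nu$.

\begin{theorem}\label{t:exact}
Under assumptions~\ref{a:base} and \ref{a:id}, equation \eqref{eq:limit} has
exactly one continuous solution $w$ such that $|w(\mu)|$ is bounded by a
multiple of $\sd_\mu(g)$. As $\beta \to 1$, the following statements hold.
\begin{enumerate}
\item $\sqrt T \, (\bar v - v) \to w$ uniformly.
\item Fix $\mu$ with $\Var_\mu(g) > 0$. Let $\epsilon$ be the probability that
an optimal lottery at $\mu$ assigns to experiments. Then $\epsilon > 0$
eventually, the conditional lottery $\nu$ over experiments attains the minimum
in \eqref{eq:limit} up to $o(1)$, and
\begin{equation*}
    \frac{1}{\epsilon} = \sqrt T \left( \sqrt{Q(\mu,\nu)/R(\mu)} + o(1) \right).
\end{equation*}
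\item If $\rho = \gamma$, then $\Reg / \sqrt T \to w/2$ uniformly.
\end{enumerate}
\end{theorem}

Since $\eta$ enters \eqref{eq:limit} only through a scale factor, $w$ is
proportional to $\sqrt{\eta-\gamma}$ and the minimizing lotteries are the same
for all $\eta > \gamma$. The expected wait between experiments scales as
$\sqrt{(\eta-\gamma)T}$. When $\rho = \gamma$, part (c) shows that, to leading
order, forgone rewards account for exactly half of the loss in value.

\section{Applications}\label{s:apps}

\subsection{Multi-Armed Bandits}\label{ss:bandit}

Let $\sA$ contain at least two arms and let consumption depend only on the
signal. Each arm generates signals from an unknown member of a finite set
$\mathsf P$ of full support distributions on $\sY$. Thus $\Theta = \mathsf
P^{\sA}$ and $p_\theta(\cdot \mid a) = \theta_a$. Suppose that the members of
$\mathsf P$ do not all have the same expected reward. Bernoulli arms with two or
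more possible success rates in $(0,1)$ are an example.

\begin{theorem}\label{t:bandit}
In this model, fix any prior $\mu$ that is a product of full support marginals.
If $\eta > \gamma$, then $\Reg(\mu) \asymp \sqrt T$. If $\eta = \gamma$, then
$\Reg(\mu) \lesssim \ln T$.
\end{theorem}

No arm is safe here. The reason for the result is that an arm which has been
pulled often is nearly safe. With probability bounded away from zero, the agent
comes to know one arm well while remaining unsure about another, and from then
on she learns slowly.

\subsection{Adoption of a Dominant Technology}\label{ss:adopt}

An old technology delivers known consumption $c_0$. A new one delivers
$c_\theta$, where the numbers $c_\theta$ are distinct and all exceed $c_0$. The
agent can switch freely, and one use of the new technology reveals $\theta$.
Immediate adoption raises consumption at every date and in every state.

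Let $\eta > \gamma$, so that assumption~\ref{a:id} holds, and let the prior be
nondegenerate. Here $x^\nu = g$ and $w = 2\sqrt{RQ}$. For a simple formula, take
$\rho = \gamma = 1$, which is the model of \cite{kmm} with logarithmic utility
and constant absolute ambiguity aversion $\eta - 1$. By theorem~\ref{t:exact},
the expected time to the first use of the new technology is asymptotic to
\begin{equation*}
    \sqrt{ \frac{(\eta-1) \Var_\mu(\ln c_\theta)}
    {2 \sum_\theta \mu(\theta) \ln (c_\theta/c_0)} \; T }.
\end{equation*}
In particular, the expected number of periods spent on a strictly dominated
action diverges as the agent becomes patient.

\section{Continuous Actions}\label{s:cont}

The square root law needs some means of acquiring information in small amounts.
With finitely many actions and no lotteries, regret is $O(\ln T)$ (see the remark
after lemma~\ref{l:up}). Lotteries are not the only such means, however. In this
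section the agent cannot randomize, so the maximum in \eqref{eq:bellman} is taken
over actions, and we drop finiteness of $\sA$. Proposition~\ref{p:dp} and its
proof remain valid under the next assumption.

\begin{assumption}\label{a:cont}
We have $\Theta = \{1,2\}$, $r^*_1 \neq r^*_2$ and $\eta > \gamma$. The set
$\sA$ is a compact connected metric space that contains a safe action. The
functions $p_\theta(y \mid \cdot)$ and $c(\cdot,y)$ are continuous and strictly
positive.
\end{assumption}

An example is the monopolist of \cite{mclennan}, given a positive endowment. She
chooses a price from an interval and faces one of two demand curves. The curves
cross, have purchase probabilities in $(0,1)$ and yield different optimal
rewards.

\begin{theorem}\label{t:cont}
Under assumptions~\ref{a:base} and \ref{a:cont}, we have $|\bar v - v| \lesssim
T^{-1/2}$. Moreover, $\Reg(\mu) \asymp \sqrt T$ for each fixed nondegenerate
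prior $\mu$.
\end{theorem}

\section{Appendix}

At a belief $\mu$, let $\EE_\alpha$ denote expectation over $(\theta,a,y)$ when
$\alpha$ is used, and let $\EE^\theta_\alpha$ denote expectation given $\theta$.
For functions of the belief, a prime indicates evaluation at $\mu'$, and the
argument $\mu$ is often omitted. Put $\|z\|_\mu^2 = \sum_\theta \mu(\theta)
z_\theta^2$ and
\begin{equation*}
    r_\mu(a) = \sum_\theta \mu(\theta) r_\theta(a),
    \qquad
    \Delta(\mu,a) = \sum_\theta \mu(\theta) \big(r^*_\theta - r_\theta(a)\big),
    \qquad
    L = \bar v - v.
\end{equation*}
The first two are extended linearly to lotteries, so that $\Reg(\mu) = \EE
\sum_t \beta^t \Delta(\mu_t, \sigma(\mu_t))$. Note that $\EE_\alpha \bar v' =
\bar v$.

\subsection{Preliminaries}

The functions $h$ and $\phi$ are smooth on $J$ with positive derivatives, and
$-\phi''(x)/\phi'(x) = (\eta-\gamma) [u_\gamma^{-1}(x)]^{\gamma-1}$. Bounding the
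first two derivatives of $\Phi_\mu$ along a segment gives, for $z, \tilde z \in
J^\Theta$,
\begin{equation}\label{eq:phi}
    |\Phi_\mu(z) - \Phi_\mu(\tilde z)| \lesssim \|z - \tilde z\|_\mu,
    \quad
    \big| \Phi_\mu(z) + \Phi_\mu(\tilde z) - 2\Phi_\mu(\tfrac{z+\tilde z}{2}) \big|
    \lesssim \|z - \tilde z\|_\mu^2 .
\end{equation}
By Taylor's theorem, the \emph{ambiguity premium} satisfies
\begin{equation}\label{eq:premium}
    \pi_\mu(z) := \sum_\theta \mu(\theta) z_\theta - \Phi_\mu(z)
    = - \frac{\phi''(x_1)}{2\phi'(x_2)} \Var_\mu(z)
\end{equation}
for some $x_1, x_2$ in the convex hull of $\{z_\theta : \mu(\theta) > 0\}$.
Hence $\pi_\mu(z) \asymp \Var_\mu(z)$ if $\eta > \gamma$. If $\eta = \gamma$,
then $\Phi_\mu$ is linear and $\pi_\mu = 0$. Also,
\begin{equation}\label{eq:taylor}
    h^{-1}(\delta r + \beta h(x)) = x - \delta K(x,r) + O(\delta^2),
    \qquad K(x,r) := \frac{h(x) - r}{h'(x)},
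\end{equation}
uniformly over $x \in J$ and $r \in h(J)$. The function $K$ is affine in $r$, and
it equals $x - h^{-1}(r)$ times a factor in $[1/C, C]$.

Each action $a$ partitions $\Theta$ into \emph{$a$-classes} of parameters that it
does not separate. Summing over these classes $F$, set
\begin{equation*}
    d_a(\mu) = 1 - \sum_F \mu(F)^2
    \quad \text{and} \quad
    d_*(\mu) = \min_a d_a(\mu).
\end{equation*}
Thus $d_a(\mu)$ is the probability that $a$ separates two independent draws from
$\mu$. It is concave, so $d_a(\mu_t)$ is a supermartingale. We have $d_a(\mu)
\leq 2\mu(F^c)$ for every class $F$, while $\mu(F^c) \leq |\Theta| d_a(\mu)$ for
a class containing a mode of $\mu$. By Bayes' rule,
\begin{equation}\label{eq:move}
    \EE_a \|\mu' - \mu\|_1
    \leq \sum_{\theta, \tilde\theta} \mu(\theta) \mu(\tilde\theta)
    \| p_\theta(\cdot \mid a) - p_{\tilde\theta}(\cdot \mid a) \|_1
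    \leq 2 d_a(\mu)
\end{equation}
and, for $0 < s < 1$,
\begin{equation}\label{eq:hell}
    \EE_a \, \mu'(\theta)^{1-s} \mu'(\tilde\theta)^s
    = \mu(\theta)^{1-s} \mu(\tilde\theta)^s
    \sum_y p_\theta(y \mid a)^{1-s} p_{\tilde\theta}(y \mid a)^s .
\end{equation}
Fix $\omega \in (0,1)$ such that $\sum_y \sqrt{p_\theta(y \mid a)
p_{\tilde\theta}(y \mid a)} \leq \omega$ whenever $a$ separates $\theta$ and
$\tilde\theta$. The next lemma is a standard use of these Hellinger sums.

\begin{lemma}\label{l:info}
Uniformly in $s \in (0,1/2]$, we have $\EE \sum_{t \geq 0} d_{a_t}(\mu_t)^s
\lesssim 1/s$.
\end{lemma}

\begin{proof}
The sum in \eqref{eq:hell} equals one if $a$ does not separate the pair.
Otherwise it is at most $1 - 2s(1-\omega)$, since $p^{1-s} \tilde p^s \leq
(1-2s)p + 2s\sqrt{p \tilde p}$. Let $\Psi(\mu) = \sum_{\theta \neq \tilde\theta}
\mu(\theta)^{1-s} \mu(\tilde\theta)^s$. Keep only the decrease in the terms where
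$\theta$ is a given mode of $\mu$ and $\tilde\theta$ lies outside its class $F$.
This gives $\Psi - \EE_a \Psi' \gtrsim s \, \mu(F^c)^s \gtrsim s \, d_a(\mu)^s$.
Now sum over $t$ and use $0 \leq \Psi \leq |\Theta|^2$.
\end{proof}

\subsection{Regularity of the Value Function}

In this subsection we use logarithmic units. Let $V = \ln u_\gamma^{-1}(v)$,
which takes values in $I = [\ln \min c, \ln \max c]$. Let $\eE_s(Z) = (1-s)^{-1}
\ln \EE e^{(1-s)Z}$, with $\eE_1 = \EE$. Let $f(l,x)$ be $\eE_\rho$ of the lottery
with weight $\delta$ on $l$ and $\beta$ on $x$. For $\xi \colon \sA \times \sY \to
\mathbb R$, let $M_\theta(\xi)$ be $\eE_\gamma(\xi)$ given $\theta$ and $\alpha$,
and let $\mM_{\mu,\alpha}(\xi)$ be $\eE_\eta$ of $M_\theta(\xi)$ under $\mu$. Then
\eqref{eq:bellman} reads
\begin{equation*}
    V(\mu) = \max_\alpha \mM_{\mu,\alpha} \big( f(\ln c, V(\mu')) \big).
\end{equation*}
The map $\mM_{\mu,\alpha}$ is increasing and commutes with the addition of
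constants. It is concave because $\gamma, \eta \geq 1$. For $l, x \in I$, direct
calculation gives $|f(l,x) - x| \lesssim \delta$ and $0 \leq \partial_x f \leq 1
- \lambda_0 \delta$, where $\lambda_0 = e^{-|1-\rho| |I|}$.

\begin{proof}[Proof of proposition~\ref{p:dp}]
In these units the policy operators and the Bellman operator are isotone
contractions in the supremum norm. If $v$ is continuous, then $z^a_\theta$ is
bounded and is continuous in $\mu$ wherever $\mu(\theta) > 0$. Hence
$\Phi_\mu(z^\alpha)$ is continuous in $(\mu,\alpha)$. It follows that the Bellman
operator preserves continuity and that a Borel maximizer exists. Let $v$ be the
continuous fixed point. Each policy operator maps $v$ to a function below $v$, so
its fixed point is below $v$. The two coincide if and only if the policy attains
the maximum everywhere.
\end{proof}

\begin{lemma}\label{l:holder}
There is a $\kappa \in (0,1/4]$, independent of $\beta$, such that $|v(\mu) -
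v(\tilde\mu)| \lesssim \|\mu - \tilde\mu\|_1^\kappa$ for all beliefs $\mu$ and
$\tilde\mu$.
\end{lemma}

Step 2 of the proof is a one period analogue of the reverse H\"older inequality
for exponentials of BMO martingales \citep{kazamaki}.

\begin{proof}
Fix $\mu, \tilde\mu$ and let $\alpha$ be optimal at $\mu$. Update both beliefs
with the same $(a,y)$, and let $\tilde\EE$ denote expectation given $\tilde\mu$
and $\alpha$. Put $\tilde V = V(\tilde\mu)$, $\tilde V' = V(\tilde\mu')$, $\xi =
f(\ln c, V(\mu'))$ and $\tilde\xi = f(\ln c, \tilde V')$. The Bellman equation
gives
\begin{equation}\label{eq:split}
    V(\mu) - \tilde V
    \leq \big[ \mM_{\mu,\alpha}(\xi) - \mM_{\tilde\mu,\alpha}(\xi) \big]
    + \big[ \mM_{\tilde\mu,\alpha}(\xi) - \mM_{\tilde\mu,\alpha}(\tilde\xi) \big].
\end{equation}

\emph{Step 1: the first bracket.} Define
\begin{equation*}
    D = D(\mu,\tilde\mu) := \min_{t \geq 0} \sum_{\theta,\tilde\theta}
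    \sqrt{|t\mu(\theta) - \tilde\mu(\theta)| \, \tilde\mu(\tilde\theta)}
    \;\leq\; |\Theta| \, \|\mu - \tilde\mu\|_1^{1/2}.
\end{equation*}
Take a minimizing $t$ and let $e = t\mu - \tilde\mu$. Let
$\alpha(\theta,\tilde\theta)$ be the probability that the action drawn from
$\alpha$ separates the pair, and set
\begin{equation*}
    \iota = \sum_{\theta,\tilde\theta} \alpha(\theta,\tilde\theta)
    \sqrt{|e_\theta| \, \tilde\mu(\tilde\theta)}.
\end{equation*}
Suppose that, given $a$, the signal $y$ has probability $p$ under $\mu$ and
$\tilde p > 0$ under $\tilde\mu$. Then $(tp/\tilde p)\mu' - \tilde\mu'$ has
entries $e_\theta p_\theta(y \mid a)/\tilde p$. Using $tp/\tilde p$ in the
definition of $D' := D(\mu',\tilde\mu')$ and summing over $(a,y)$ yields
\begin{equation}\label{eq:Ddrift}
    \tilde\EE D' \leq D - (1-\omega) \iota .
\end{equation}
Suppose now that $D \leq 1/2$. Then $\|e\|_1 \leq D^2 \leq 1/4$, so $t \geq 3/4$.
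With $b_\theta = u_\eta(\exp M_\theta(\xi))$, we have $|b_\theta -
b_{\tilde\theta}| \lesssim \alpha(\theta,\tilde\theta)$ and
\begin{equation*}
    t \sum_\theta \big(\mu(\theta) - \tilde\mu(\theta)\big) b_\theta
    = \sum_{\theta,\tilde\theta} e_\theta \, \tilde\mu(\tilde\theta)
    (b_\theta - b_{\tilde\theta}).
\end{equation*}
Hence the first bracket in \eqref{eq:split} is at most $C\iota$ when $D \leq 1/2$.

\emph{Step 2: the second bracket.} By concavity, this bracket is at most
$\tilde\EE [q (\xi - \tilde\xi)]$, where $q$ is the density of the gradient of
$\mM_{\tilde\mu,\alpha}$ at $\tilde\xi$. Writing $M_\theta = M_\theta(\tilde\xi)$
and $M = \mM_{\tilde\mu,\alpha}(\tilde\xi)$, we have
\begin{equation*}
    q = \sum_\theta \tilde\mu'(\theta)
    \exp \big\{ (1-\eta)(M_\theta - M) + (1-\gamma)(\tilde\xi - M_\theta) \big\}.
\end{equation*}
Thus $\tilde\EE q = 1$ and $q \asymp 1$. Let $S = \tilde\EE (\tilde V' - \tilde
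V)^2$. Since $(M_\theta - \tilde V)^2 \lesssim \EE_\alpha^\theta (\tilde\xi -
\tilde V)^2$ and $(M - \tilde V)^2 \lesssim \tilde\EE (\tilde\xi - \tilde V)^2$,
we get $\tilde\EE (q-1)^2 \lesssim S + \delta^2$. Concavity and
$\mM_{\tilde\mu,\alpha}(0) = 0$ also give $\tilde\EE [q \tilde\xi] \leq M \leq
\tilde V$, so $\tilde\EE [q (\tilde V' - \tilde V)] \lesssim \delta$.

For $\zeta \in (0,1]$, let $G(x) = 1 + \zeta \{ |I|^2 - (\max I - x)^2 \}$. This
quadratic is increasing and at least one on $I$. By the preceding bounds, $Z := q
\, G(\tilde V')$ satisfies $Z \asymp 1$,
\begin{equation*}
    \tilde\EE Z \leq G(\tilde V) + C\zeta\delta - \zeta S/C
    \quad \text{and} \quad
    \tilde\EE (Z - \tilde\EE Z)^2 \lesssim S + \delta^2 .
\end{equation*}
For $s \in (0,1/2]$, the second derivative of $x^{1/(1-s)}$ is $O(s)$ on the range
of $Z$. Therefore
\begin{equation*}
    \big( \tilde\EE Z^{1/(1-s)} \big)^{1-s}
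    \leq \tilde\EE Z + C s (S + \delta^2)
    \leq (1 + \lambda_0 \delta) G(\tilde V),
\end{equation*}
where the last inequality holds once we fix first $\zeta$ and then $s$ small
enough, independently of $\beta$, $\mu$ and $\tilde\mu$. If $D \leq 1/2$,
H\"older's inequality and \eqref{eq:Ddrift} now give
\begin{equation}\label{eq:lyap}
    \tilde\EE \big[ q \, G(\tilde V') (D')^s \big]
    \leq (1 + \lambda_0 \delta) G(\tilde V) \big( D^s - s(1-\omega)\iota \big).
\end{equation}

\emph{Step 3: comparison.} For a constant $B \geq 2|I|$, let
\begin{equation*}
    \Gamma = \sup_{\mu,\tilde\mu}
    \big\{ V(\mu) - V(\tilde\mu) - B \, G(V(\tilde\mu)) D(\mu,\tilde\mu)^s \big\}.
\end{equation*}
This is finite and nonnegative. Pairs with $D > 1/2$ contribute at most zero. For
the other pairs, we have $\xi - \tilde\xi \leq (1-\lambda_0\delta) \{ \Gamma + B
G(\tilde V') (D')^s \}$, so \eqref{eq:split} and \eqref{eq:lyap} give
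\begin{equation*}
    V(\mu) - \tilde V - B \, G(\tilde V) D^s
    \leq (1-\lambda_0\delta) \Gamma + \big( C - B s (1-\omega) \big) \iota .
\end{equation*}
Taking $B$ large, we obtain $\Gamma \leq (1-\lambda_0\delta)\Gamma$, and so $\Gamma
= 0$. The claim follows with $\kappa = s/2$, since $v$ is a Lipschitz function of
$V$.
\end{proof}

\subsection{Estimates for Optimal Policies}

By \eqref{eq:taylor}, $z^a_\theta = v - \delta K(v, r_\theta(a)) + O(\EE^\theta_a
|v'-v| + \delta^2)$. Lemma~\ref{l:holder} and \eqref{eq:move} give $\EE_a (v'-v)^2
\lesssim d_a^{2\kappa}$, and the variance of $r_\theta(a)$ under $\mu$ is
$O(d_a)$. Hence
\begin{equation}\label{eq:z}
    \| z^a - v + \delta K(v, r_\mu(a)) \|_\mu \lesssim d_a(\mu)^\kappa + \delta^2 .
\end{equation}
Call $a$ \emph{quiet} at $\mu$ if $d_a(\mu)^\kappa \leq \delta^2$. From now on,
unless stated otherwise, $\alpha$ is the lottery chosen at $\mu$ by the optimal
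policy, and $\pi = \pi_\mu(z^\alpha)$. Summing over the actions that are not
quiet, put
\begin{equation*}
    m = \sum \alpha(a)
    \quad \text{and} \quad
    n = \sum \alpha(a) \| z^a - v \|_\mu .
\end{equation*}
Let $m_t$ and $n_t$ be their values at $\mu_t$. Lemma~\ref{l:info} with $s = 1/\ln
T$ gives the first bound below. With $s = \kappa$ and \eqref{eq:z}, it gives the
second:
\begin{equation}\label{eq:sums}
    \EE \sum_t m_t \lesssim \ln T
    \quad \text{and} \quad
    \EE \sum_t n_t \lesssim 1 + \delta \ln T \lesssim 1 .
\end{equation}
Finally, $\EE_\alpha |v'-v| \lesssim m + \delta^2$, so the Bellman equation and
\eqref{eq:taylor} yield
\begin{equation}\label{eq:account}
    L = \EE_\alpha L' + \delta K(v, r_\mu(\alpha)) + \pi + O(\delta m + \delta^2).
\end{equation}

\begin{lemma}\label{l:quiet}
Let $a$ be quiet at $\mu$, and put $x = h^{-1}(r_\mu(a))$ and $\Delta =
\Delta(\mu,a)$. Then $\Phi_\mu(g) - x$ and $\bar v - x$ both lie in $[\Delta/C -
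C\delta^2, \, C\Delta + C\delta^2]$, and $\Var_\mu(g) \lesssim \Delta + \delta^2$.
\end{lemma}

\begin{proof}
If $\mu$ is supported on one $a$-class, then $g_\theta \geq x$ on its support. The
$\mu$-averages of $h(g_\theta) - h(x)$, $\phi(g_\theta) - \phi(x)$ and $g_\theta -
x$ are then comparable, and the first equals $\Delta$. Also, $\Var_\mu(g) \leq
\|g - x\|_\mu^2 \lesssim \Delta$. In general, $\mu$ lies within $C d_a(\mu) \leq
C\delta^2$ of such a belief, and all the quantities involved are Lipschitz in
$\mu$.
\end{proof}

Averaging the last bound over $\alpha$, and then using \eqref{eq:sums}, gives
\begin{equation}\label{eq:varreg}
    \Var_\mu(g) \lesssim \Delta(\mu,\alpha) + m + \delta^2
    \quad \text{and} \quad
    \sum_t \beta^t \, \EE \Var_{\mu_t}(g) \lesssim \Reg(\mu) + \ln T .
\end{equation}

\begin{lemma}\label{l:first}
For all $\mu$, we have $\Phi_\mu(g) - C\delta \ln T \leq v(\mu) \leq \bar v(\mu)
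+ C\delta \ln T$.
\end{lemma}

\begin{proof}
At the point mass $\mathbf 1_\theta$, the Bellman equation and \eqref{eq:taylor}
give $K(v, r^*_\theta) \geq -C\delta$, so $v(\mathbf 1_\theta) \geq g_\theta -
C\delta$. At any belief and for any action, concavity of $\phi$ gives $\phi(v)
\geq \EE_a \phi(v') - C\delta$. Apply this for $N$ periods while cycling through
all actions, and let $\hat\mu$ be the final posterior. By lemma~\ref{l:holder},
\begin{equation*}
    \phi(v(\mu)) \geq \EE \phi(g_\theta)
    - C \, \EE \| \hat\mu - \mathbf 1_\theta \|_1^\kappa - C(N+1)\delta .
\end{equation*}
By \eqref{eq:hell} with $s = 1/2$,
\begin{equation*}
    \EE \| \hat\mu - \mathbf 1_\theta \|_1
    = 2 \, \EE \sum_{\theta \neq \tilde\theta} \hat\mu(\theta) \hat\mu(\tilde\theta)
    \lesssim \omega^{\lfloor N/|\sA| \rfloor}.
\end{equation*}
Taking $N$ to be a large multiple of $\ln T$ proves the lower bound.

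For the upper bound, let $Y = \max\{v - \bar v, 0\}$. Where $Y > 0$,
lemma~\ref{l:quiet} gives $K(v, r_\mu(\alpha)) \geq Y/C - C(m + \delta^2)$. Since
$\pi \geq 0$, it follows from \eqref{eq:account} that
\begin{equation*}
    (1 + \delta/C) Y \leq \EE_\alpha Y' + C(\delta m + \delta^2).
\end{equation*}
This is trivial where $Y = 0$. Iterating and using \eqref{eq:sums} gives $Y
\lesssim \delta \ln T$.
\end{proof}

We record three consequences. First, by \eqref{eq:premium},
\begin{equation}\label{eq:Lrough}
    -C\delta \ln T \leq L \leq C \Var_\mu(g) + C\delta \ln T .
\end{equation}
Second, lemmas~\ref{l:quiet} and \ref{l:first} show that, for quiet $a$,
\begin{equation}\label{eq:KD}
    \Delta(\mu,a)/C - C\delta \ln T \leq K(v, r_\mu(a))
    \leq C\Delta(\mu,a) + C\delta \ln T .
\end{equation}
Third, $\Var_\mu(g) = \EE_a \Var_{\mu'}(g) + \EE_a (\bar v' - \bar v)^2$. With
\eqref{eq:Lrough}, this gives $\EE_a (v'-v)^2 \lesssim \Var_\mu(g) + (\delta \ln
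T)^2$, and hence
\begin{equation}\label{eq:n}
    n \lesssim m \, ( \sd_\mu(g) + \delta \ln T ).
\end{equation}

The next two lemmas use the fact that neither faster nor slower experimentation
improves on $\alpha$.

\begin{lemma}\label{l:up}
We have $\Delta(\mu,\alpha) \lesssim n \sqrt T + m + \delta \ln T$. The term $n
\sqrt T$ can be omitted if $\eta = \gamma$.
\end{lemma}

\begin{proof}
As $\Delta$ is bounded, we may assume $m \leq 1/2$. Let $\alpha_0$ be $\alpha$
conditioned on the quiet actions. Then $\alpha_1 := 2\alpha - \alpha_0$ is a
lottery, and $z^\alpha$ is the midpoint of $z^{\alpha_0}$ and $z^{\alpha_1}$. By
\eqref{eq:z}, $\|z^\alpha - z^{\alpha_0}\|_\mu \lesssim n + \delta$. Since
$\Phi_\mu(z^{\alpha_1}) \leq v = \Phi_\mu(z^\alpha)$, the second bound in
\eqref{eq:phi} gives
\begin{equation*}
    v - C(n^2 + \delta^2) \leq \Phi_\mu(z^{\alpha_0})
    \leq \sum_\theta \mu(\theta) z^{\alpha_0}_\theta
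    \leq v - \delta K(v, r_\mu(\alpha_0)) + C\delta^2 .
\end{equation*}
By \eqref{eq:KD} and boundedness, $\Delta(\mu,\alpha_0) \lesssim \min\{1, n^2 T\}
+ \delta \ln T$. The minimum is at most $n\sqrt T$, and $\Delta(\mu,\alpha) \leq
\Delta(\mu,\alpha_0) + Cm$. If $\eta = \gamma$, then $\Phi_\mu$ is linear and the
left side of the display can be replaced by $v$.
\end{proof}

We remark that everything up to this point remains valid if lotteries are
forbidden. In that case $m \leq 1/2$ forces $m = n = 0$ and $\alpha_1 = \alpha$,
so the term $n \sqrt T$ is absent and regret is $O(\ln T)$ by \eqref{eq:sums}.

\begin{lemma}\label{l:down}
If $\eta > \gamma$, then $\Var_\mu(z^\alpha) \lesssim d_*(\mu)^\kappa + \delta$.
\end{lemma}

\begin{proof}
Let $a$ attain $d_*(\mu)$ and take $\lambda \in (0,1)$. The lottery $\lambda\alpha
+ (1-\lambda)a$ is feasible, so \eqref{eq:phi} and \eqref{eq:z} give
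\begin{equation*}
    v + C(d_*^\kappa + \delta)
    \geq \Phi_\mu \big( \lambda z^\alpha + (1-\lambda) v \big)
    \geq v + \lambda \pi - C\lambda^2 \Var_\mu(z^\alpha).
\end{equation*}
Since $\pi \asymp \Var_\mu(z^\alpha)$, the claim follows on taking $\lambda$ to be
a small constant.
\end{proof}

\begin{lemma}\label{l:loss}
For all $\mu$, we have $L(\mu) \geq \delta \Reg(\mu)/C - C\delta \ln T$. If $\eta
> \gamma$ and $d_*(\mu) = 0$, then
\begin{equation*}
    |L(\mu)| \lesssim \sqrt\delta \; \EE \sum_t n_t + \delta \ln T
    \lesssim \sqrt\delta .
\end{equation*}
\end{lemma}

\begin{proof}
Write $L = \beta L + \delta L$. Apply \eqref{eq:account} and \eqref{eq:KD} to the
first term, and \eqref{eq:Lrough} and \eqref{eq:varreg} to the second. With $e =
\delta m + \delta^2 \ln T$, this gives
\begin{equation*}
    \delta \Delta(\mu,\alpha)/C - Ce
    \leq L - \beta \, \EE_\alpha L'
    \leq C\delta \Delta(\mu,\alpha) + \pi + Ce .
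\end{equation*}
Iterating the left inequality and using \eqref{eq:sums} proves the first claim. If
$d_*(\mu) = 0$, then $d_*(\mu_t) = 0$ for all $t$. At such beliefs
$\sd_\mu(z^\alpha) \lesssim \sqrt\delta$ by lemma~\ref{l:down}, and
$\sd_\mu(z^\alpha) \lesssim n + \delta^2$ by \eqref{eq:z}. Hence $\pi \lesssim
\sqrt\delta (n + \delta^2)$. By lemma~\ref{l:up}, the right side of the display is
then $O(n\sqrt\delta + e)$. Iterating gives the upper bound on $L$, and the lower
bound is in \eqref{eq:Lrough}.
\end{proof}

To pass from premia to the speed of learning, let $x_\theta = \EE^\theta_\alpha
\bar v'$. Since $\bar v'$ is the conditional expectation of $g_\theta$ given
$(a,y)$, the quantity $\EE_\alpha (\bar v' - \bar v)^2$ equals the covariance of
$g$ and $x$ under $\mu$. Moreover, $x_\theta = z^\alpha_\theta + \EE^\theta_\alpha
L' + O(\delta)$. Therefore
\begin{equation}\label{eq:speed}
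    \Var_\mu(g) - \EE_\alpha \Var_{\mu'}(g)
    = \EE_\alpha (\bar v' - \bar v)^2
    \lesssim \sd_\mu(z^\alpha) + \big( \EE_\alpha (L')^2 \big)^{1/2} + \delta .
\end{equation}

\begin{lemma}\label{l:slow}
If $\eta > \gamma$, then there is a constant $C_0$ such that, with $s(\mu) :=
\Var_\mu(g) - C_0 d_*(\mu)^{\kappa/8}$, we have
\begin{equation*}
    \EE \Var_{\mu_t}(g) \geq s(\mu) - C t \sqrt\delta
    \quad \text{for all $\mu$ and $t$.}
\end{equation*}
If $s(\mu) > 0$, then $\Reg(\mu) \geq s(\mu)^2 \sqrt T/C - C \ln T$.
\end{lemma}

\begin{proof}
For each $a$, a belief $\mu$ lies within $C d_a(\mu)$ of one at which $d_a = 0$.
Lemmas~\ref{l:holder} and \ref{l:loss} thus give $|L| \lesssim d_a^\kappa +
\sqrt\delta$ everywhere. As $d_a^{2\kappa}$ is concave, $\EE_\alpha (L')^2
\lesssim d_*^{2\kappa} + \delta$. By \eqref{eq:speed} and lemma~\ref{l:down},
\begin{equation*}
    \Var_\mu(g) - \EE_\alpha \Var_{\mu'}(g)
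    \lesssim d_*(\mu)^{\kappa/2} + \sqrt\delta .
\end{equation*}
Let $\lambda = d_*(\mu_0) = d_a(\mu_0)$, and let $\tau$ be the first time that
$d_a(\mu_t) > \sqrt\lambda$. The maximal inequality for supermartingales gives
$\PP\{\tau < \infty\} \leq \sqrt\lambda$. For $t < \tau$ we have
$d_*(\mu_t)^{\kappa/2} \leq \lambda^{\kappa/8} d_{a_t}(\mu_t)^{\kappa/4}$. Sum the
display up to $t \wedge \tau$ and apply lemma~\ref{l:info}. Replacing $\mu_{t
\wedge \tau}$ by $\mu_t$ costs at most $C\sqrt\lambda$, which proves the first
claim.

If $s(\mu) > 0$, it follows that $\beta^t \, \EE \Var_{\mu_t}(g) \geq s(\mu)/4$
for $t \leq s(\mu)\sqrt T/(2C)$. The second claim now follows from
\eqref{eq:varreg}.
\end{proof}

\subsection{Proofs for Section~\ref{s:general}}

\begin{proof}[Proof of theorem~\ref{t:regret}]
Part (a), and part (b) for $\eta = \gamma$, follow from lemma~\ref{l:up} and
\eqref{eq:sums}. Suppose that the problem is not confounded. If $m < 1$, some
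action $a$ is quiet. Since $g$ is constant on $a$-classes, $\Var_\mu(g) \lesssim
d_a(\mu) \leq \delta^2$, and \eqref{eq:n} gives $n \sqrt T \lesssim m$. Thus
$\Delta(\mu,\alpha) \lesssim m + \delta \ln T$, a bound that is trivial when $m =
1$. Summing completes the proof of (b).

In a confounded problem, put equal weight on two parameters that have different
optimal rewards and that some action fails to separate. At this belief $d_* = 0$
and $\Var_\mu(g) > 0$. Hence $s(\mu)$ is bounded away from zero on a neighborhood,
and lemma~\ref{l:slow} gives (c).
\end{proof}

\begin{proof}[Proof of theorem~\ref{t:value}]
Part (a) is lemma~\ref{l:first}. With a safe action $d_* \equiv 0$, so (b) follows
from lemmas~\ref{l:loss} and \ref{l:slow} and theorem~\ref{t:regret}(a).

For (c), observe that \eqref{eq:account} and \eqref{eq:Lrough} give $\EE_\alpha
|L'| + \pi \leq L + C\delta \ln T$. Since $L$ is bounded, \eqref{eq:speed} implies
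\begin{equation*}
    \Big( \min_a \EE_a (\bar v' - \bar v)^2 \Big)^2 \lesssim L + C\delta \ln T .
\end{equation*}
The left side does not depend on $\beta$, so it suffices to show that it is
positive almost everywhere. If $\EE_a (\bar v' - \bar v)^2 = 0$, then
\begin{equation*}
    \sum_{\theta,\tilde\theta} \mu(\theta) \mu(\tilde\theta)
    (g_\theta - g_{\tilde\theta})
    \big( p_\theta(y \mid a) - p_{\tilde\theta}(y \mid a) \big) = 0
    \quad \text{for all } y .
\end{equation*}
These quadratic forms have a null set of common zeros unless all their
coefficients vanish. In that case $a$ separates no pair with $g_\theta \neq
g_{\tilde\theta}$. As $g$ is not constant, any two parameters with equal $g$ share
an $a$-class with a third whose $g$ is different. Hence $a$ is safe, contrary to
hypothesis.
\end{proof}

\begin{proof}[Proof of theorem~\ref{t:exact}]
Let $\psi(\mu) = \sum \sqrt{\mu(\theta)\mu(\tilde\theta)}$, where the sum is over
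pairs with $g_\theta \neq g_{\tilde\theta}$. Then $\psi \asymp \sd_\mu(g)$, and
$\EE_\nu \psi' \leq \omega\psi$ for every lottery $\nu$ over experiments by
\eqref{eq:hell}. The cost $k(\mu,\nu) := 2\sqrt{R(\mu) Q(\mu,\nu)}$ is continuous,
and $k \lesssim \psi$ because $\Var_\mu(x^\nu) \leq \Var_\mu(g)$. Hence the right
side of \eqref{eq:limit} is a contraction of modulus $\omega$ on the continuous
functions bounded by a multiple of $\psi$, in the $\psi$-weighted supremum norm.
This gives existence and uniqueness of $w$.

Let $\epsilon_t$ be the probability of an experiment at time $t$. Safe actions are
quiet and leave the belief unchanged. Thus $m_t \leq \epsilon_t$ and, by Jensen's
inequality in the second case,
\begin{equation}\label{eq:psisum}
    \EE \sum_t \epsilon_t \psi(\mu_t) \lesssim \psi(\mu)
    \quad \text{and} \quad
    \EE \sum_t \epsilon_t \sqrt{\psi(\mu_t)} \lesssim 1 .
\end{equation}
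Put $w_\beta = L \sqrt T$. By \eqref{eq:sums}, \eqref{eq:n} and
lemma~\ref{l:loss},
\begin{equation}\label{eq:wb}
    |w_\beta| \lesssim \psi + \sqrt\delta \ln T .
\end{equation}

\emph{Step 1: the one period trade-off.} Fix $\psi_0 > 0$. In this step $\psi(\mu)
\geq \psi_0$, and $o(1)$ terms are uniform on this set. Since $g_\theta \geq
h^{-1}(r_0)$ for all $\theta$, we have $R \gtrsim \Var_\mu(g)$, so $R$ is bounded
away from zero.

Consider any lottery $\alpha = (1-\epsilon)\alpha_0 + \epsilon\nu$, where
$\alpha_0$ is supported on safe actions. The vector $z^{\alpha_0}$ is constant,
with entries $v - \delta K(v, r_\mu(\alpha_0)) + O(\delta^2)$. Here $K(v,
r_\mu(\alpha_0)) \geq K(v,r_0) = R + O(\sqrt\delta)$, with equality for a best
safe action. In particular, $\epsilon = 0$ is not optimal when $\delta$ is small.
Next, $z^\nu_\theta = x^\nu_\theta - \sqrt\delta \, \EE^\theta_\nu w_\beta' +
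O(\delta)$. Put
\begin{equation*}
    G(\nu) = w_\beta - \EE_\nu w_\beta'
    \quad \text{and} \quad
    Q_\beta(\nu) = -\frac{\phi''(\bar v)}{2\phi'(\bar v)} \Var_\mu(z^\nu).
\end{equation*}
Then $G$ is bounded, the $\mu$-average of $z^\nu$ is $v + \sqrt\delta \, G(\nu) +
O(\delta)$, and $\sqrt{Q_\beta} = \sqrt Q + O(\sqrt\delta)$. All entries of
$z^\alpha$ are within $O(\epsilon + \sqrt\delta)$ of $\bar v$. Writing $\epsilon =
t\sqrt\delta > 0$ and using \eqref{eq:premium}, we find
\begin{equation}\label{eq:trade}
    \frac{\Phi_\mu(z^\alpha) - v}{t\delta}
    = G(\nu) - \frac{K(v, r_\mu(\alpha_0)) + O(\delta)}{t}
    - \chi \, t \, Q_\beta(\nu) + O(\sqrt\delta),
\end{equation}
where $\chi > 0$ and $\chi = 1 + O(\epsilon + \sqrt\delta)$.

The left side of \eqref{eq:trade} is never positive. Take a best safe action and
$t = \sqrt{R/(Q + \zeta)}$ with $\zeta > 0$. Letting $\delta \to 0$ and then $\zeta
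\to 0$ shows that
\begin{equation}\label{eq:Gupper}
    G(\nu) \leq k(\mu,\nu) + o(1) \quad \text{uniformly in } \nu .
\end{equation}
At an optimal lottery the left side of \eqref{eq:trade} is zero. We claim that
then
\begin{equation}\label{eq:Glower}
    G(\nu) \geq R/t + t Q_\beta(\nu) - o(1).
\end{equation}
If $\epsilon \leq \delta^{1/4}$, this holds because $\chi = 1 + o(1)$ and $G$ is
bounded. If $\epsilon > \delta^{1/4}$, then $t > \delta^{-1/4}$, while
lemma~\ref{l:down} gives $t^2 Q_\beta \lesssim 1$. So $R/t + tQ_\beta = o(1)$, and
\eqref{eq:trade} gives $G(\nu) \geq -o(1)$, which again proves the claim.

Since $R/t + tQ_\beta = 2\sqrt{RQ_\beta} + (\sqrt{R/t} - \sqrt{tQ_\beta})^2$, we
conclude from \eqref{eq:Gupper} and \eqref{eq:Glower} that, at an optimal lottery,
\begin{equation}\label{eq:opt}
    G(\nu) = k(\mu,\nu) + o(1)
    \quad \text{and} \quad
    R/t = k(\mu,\nu)/2 + o(1).
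\end{equation}

\emph{Step 2: parts (a) and (b).} By \eqref{eq:Gupper} and \eqref{eq:opt},
$w_\beta$ solves \eqref{eq:limit} up to $o(1)$ on $\{\psi \geq \psi_0\}$. Fix
$\zeta > 0$ and let $\Gamma = \sup \{ |w_\beta - w| - \zeta\psi \}$ over all
beliefs. On $\{\psi \geq \psi_0\}$,
\begin{equation*}
    |w_\beta - w| - \zeta\psi
    \leq \max_\nu \EE_\nu |w_\beta' - w'| - \zeta\psi + o(1)
    \leq \Gamma - \zeta(1-\omega)\psi_0 + o(1).
\end{equation*}
For $\delta$ small, $\Gamma$ is therefore the supremum over $\{\psi < \psi_0\}$,
and \eqref{eq:wb} gives $\Gamma \leq C\psi_0 + o(1)$. As $\zeta$ and $\psi_0$ are
arbitrary, (a) follows. Part (b) follows from (a) and \eqref{eq:opt}, since
$1/\epsilon = \sqrt T/t$.

\emph{Step 3: part (c).} If $\rho = \gamma$, then $h$ is the identity and $z^a =
\delta r_\mu(a) + \beta v$ for safe $a$. An optimal lottery thus uses only the best
safe actions, so $\Delta(\mu,\alpha) = R + O(\epsilon)$. On $\{\psi \geq
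\psi_0\}$, part (a) and \eqref{eq:opt} give
\begin{equation*}
    \sqrt\delta \, \Delta(\mu,\alpha) = \epsilon \{ R/t + o(1) \}
    = \tfrac12 (w - \EE_\alpha w') + \epsilon \, o(1).
\end{equation*}
On $\{\psi < \psi_0\}$ we use $|w - \EE_\alpha w'| \lesssim \epsilon\psi$, along
with lemma~\ref{l:up} and \eqref{eq:n}. At every belief, then,
\begin{equation*}
    \big| \sqrt\delta \, \Delta(\mu,\alpha) - \tfrac12 (w - \EE_\alpha w') \big|
    \lesssim \big( \sqrt{\psi_0} + o(1) \big) \epsilon \sqrt\psi
    + \sqrt\delta \, m + \delta^{3/2} \ln T .
\end{equation*}
By \eqref{eq:sums} and \eqref{eq:psisum}, the expected discounted sum of the right
side is at most $C\sqrt{\psi_0} + o(1)$. The expected discounted sum of $w -
\EE_\alpha w'$ is $w(\mu) - \delta \sum_{t \geq 1} \beta^{t-1} \EE w(\mu_t)$. By
Jensen's inequality and \eqref{eq:varreg}, the subtracted term is $O((\delta \Reg
+ \delta \ln T)^{1/2})$, which tends to zero uniformly. Letting $\psi_0 \to 0$
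proves (c).
\end{proof}

\subsection{Proofs for Section~\ref{s:apps}}

\begin{proof}[Proof of theorem~\ref{t:bandit}]
In view of theorem~\ref{t:regret}, only the lower bound for $\eta > \gamma$ needs
proof. Let $\theta^0$ be a parameter at which every arm has the lowest expected
reward in $\mathsf P$. Let $B = \{\theta : g_\theta > g_{\theta^0}\}$ and $b_t =
\mu_t(B)$, so that $\Var_{\mu_t}(g) \gtrsim b_t(1-b_t)$. Let $\Lambda \geq 1$ bound
all ratios of signal probabilities. Then $b_{t+1} \leq \Lambda b_t$. Put $b =
\min\{\mu(\theta^0)/4, \, 1/(2\Lambda)\}$. By lemma~\ref{l:slow}, there is a
$\lambda > 0$ such that $\Reg \gtrsim \sqrt T$ uniformly on
\begin{equation*}
    \mathsf S = \{ \tilde\mu : b \leq \tilde\mu(B) \leq 1-b
    \text{ and } d_*(\tilde\mu) \leq \lambda \}.
\end{equation*}

Think of each arm as having its own sequence of signals, read one at a time as the
arm is pulled. At any bounded stopping time, the pairs consisting of $\theta_a$ and
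the unread signals of arm $a$ are conditionally independent across arms. By
posterior consistency, we can choose $N_0$ such that, given $\theta^0$ and with
probability at least $3/4$, the first $N_0$ signals of each arm $a$ give posterior
probability at least $1 - \lambda/4$ to $\theta^0_a$.

Let $\tau \leq |\sA| N_0$ be the first time at which some arm $\hat a$ has been
pulled $N_0$ times. Let $E_1$ be the event that $\mu_\tau$ gives probability at
least $1 - \lambda/4$ to $\{\theta_{\hat a} = \theta^0_{\hat a}\}$ and at least $b$
to $\theta^0$. Given $\theta^0$, the process $1/\mu_t(\theta^0)$ is a positive
martingale, so it ever exceeds $1/b$ with probability at most $1/4$. Hence
$\PP(E_1) \geq \mu(\theta^0)/2$.

At time $\tau$, select an arm $a \neq \hat a$. Let $E_2$ be the event that both of
the following hold: $\theta_a$ does not have the lowest expected reward, and the
posterior probability of $\{\theta_{\hat a} = \theta^0_{\hat a}\}$ stays at least
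$1 - \lambda/2$ along the whole unread sequence of arm $\hat a$. Condition on the
history at $\tau$, within $E_1$. The first requirement has probability at least
$\Lambda^{-N_0}$ times its prior probability. The second has probability at least
$1/2$ by the maximal inequality. The two are independent, so $\PP(E_1 \cap E_2)
\geq p_0$ for some $p_0 > 0$ that does not depend on $\beta$ or the policy. On $E_1
\cap E_2$ we have $\theta \in B$, $b_\tau \leq 1-b$, and $d_*(\mu_t) \leq \lambda$
for all $t \geq \tau$.

Let $N = \lceil \sqrt T \, \rceil$, with $T$ so large that $N \geq |\sA| N_0$ and
$\beta^N \geq 1/2$. Since $\EE \Var_{\mu_t}(g)$ is decreasing in $t$,
\eqref{eq:varreg} gives
\begin{equation*}
    \PP\{\theta \in B, \; b_N < b\}
    \leq 2 \, \EE \, b_N(1-b_N)
    \lesssim \frac{\Reg(\mu) + \ln T}{\sqrt T}.
\end{equation*}
If this probability is at least $p_0/2$, we are done. Otherwise $E_1 \cap E_2 \cap
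\{b_N \geq b\}$ has probability at least $p_0/2$. On this event, consider the first
$t \geq \tau$ with $b_t \geq b$. Either $t = \tau$ or $b_t \leq \Lambda b \leq
1/2$, and in both cases $\mu_t \in \mathsf S$. So the belief enters $\mathsf S$ by
time $N$ with probability at least $p_0/2$. The strong Markov property gives
$\Reg(\mu) \geq (p_0/4) \inf_{\mathsf S} \Reg \gtrsim \sqrt T$.
\end{proof}

\subsection{Proofs for Section~\ref{s:cont}}

\begin{proof}[Proof of theorem~\ref{t:cont}]
Let $\psi = \sqrt{\mu(1)\mu(2)}$ and $j = j(a) = 1 - \sum_y \sqrt{p_1(y \mid a)
p_2(y \mid a)}$. Then $\EE_a \psi' = (1-j)\psi$, so $\EE \sum_t \psi(\mu_t) j(a_t)
\leq 1$. Some action is safe and $\sA$ is connected, so the range of $j$ is an
interval $[0, \bar j]$ with $\bar j > 0$. We have $\|p_1(\cdot \mid a) - p_2(\cdot
\mid a)\|_1 \lesssim \sqrt j$. As signal probabilities are bounded away from zero,
this implies
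\begin{equation}\label{eq:c1}
    |\bar v' - \bar v| + |\psi' - \psi| \lesssim \psi \sqrt j .
\end{equation}
It also implies that
\begin{equation}\label{eq:c2}
    \bar v - h^{-1}(r_\mu(a))
    = \sum_\theta \mu(\theta) \big\{ g_\theta - h^{-1}(r_\theta(a)) \big\}
    + O(\psi\sqrt j),
\end{equation}
where the sum is comparable to $\Delta(\mu,a)$. We will use the elementary bound
\begin{equation}\label{eq:c3}
    \delta \psi \sqrt j \leq \sqrt\delta \, \psi j + \delta^{3/2}.
\end{equation}

\emph{Step 1: value.} For a large constant $B$, let $U_\pm = \bar v \pm
B\sqrt\delta \, (1+\psi)$. For $\delta$ small, $B\sqrt\delta \leq 1$ and $U_\pm$
take values in a fixed, slightly enlarged interval $J$. On this interval the
Bellman operator is still an isotone contraction in logarithmic units, and the
constants below do not depend on $B$. Let $z^a$ be formed with $U = U_\pm$ in place
of $v$. By \eqref{eq:c1}, $|U' - U| \lesssim \psi\sqrt j$, so $|z^a_1 - z^a_2|
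\lesssim \psi j + \delta$. Hence
\begin{equation}\label{eq:c4}
    \Phi_\mu(z^a) - U
    = \mp B\sqrt\delta \, \psi j - \delta K(U, r_\mu(a)) - \pi_\mu(z^a)
    + O(\delta\psi\sqrt j + \delta^2),
\end{equation}
with $0 \leq \pi_\mu(z^a) \lesssim (\psi j)^2 + \delta^2$.

For $U_+$, \eqref{eq:c2} gives $K \geq B\sqrt\delta/C - C\psi\sqrt j$. By
\eqref{eq:c3}, the right side of \eqref{eq:c4} is nonpositive for every $a$ once
$B$ is large.

For $U_-$ there are two cases. If $\psi \bar j \geq \sqrt\delta$, choose $a$ with
$\psi j = \sqrt\delta$. The right side of \eqref{eq:c4} is then at least
$(B-C)\delta$. Otherwise $\psi \lesssim \sqrt\delta$, and we choose an action that
maximizes $r_\theta$ for the likelier parameter. Then $\Delta \lesssim \delta$, so
$K \leq (C - B/C)\sqrt\delta$ by \eqref{eq:c2}. The right side of \eqref{eq:c4} is
now at least $(B-C)\sqrt\delta \, \psi j + (B/C - C)\delta^{3/2}$. In both cases it
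is nonnegative for large $B$.

Thus the Bellman operator lowers $U_+$ and raises $U_-$. Iterating gives $U_- \leq
v \leq U_+$, and so $|L| \lesssim \sqrt\delta$.

\emph{Step 2: upper bound on regret.} Let $a$ be optimal at $\mu$, form $z^a$ with
$v$ again, and let $\pi = \pi_\mu(z^a)$. By step 1 and \eqref{eq:c1}, $|v'-v|
\lesssim \psi\sqrt j + \sqrt\delta$. Hence
\begin{equation}\label{eq:c5}
    L - \EE_a L' = \delta K(v, r_\mu(a)) + \pi + O(\delta\psi\sqrt j + \delta^{3/2}).
\end{equation}
By \eqref{eq:c2} and \eqref{eq:c3}, the right side is at least $\delta
\Delta(\mu,a)/C - C\sqrt\delta \, \psi j - C\delta^{3/2}$. The expected discounted
sum of the left side is $O(\sqrt\delta)$, so $\delta \Reg \lesssim \sqrt\delta$.

\emph{Step 3: lower bound on regret.} By \eqref{eq:c5}, $\pi \leq L - \EE_a L' +
C\delta$. So $\EE \sum_{t<N} \pi_t \lesssim \sqrt\delta$ for $N \leq \sqrt T$.
Inequality \eqref{eq:speed}, which does not rely on finiteness of $\sA$, and the
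Cauchy--Schwarz inequality give
\begin{equation*}
    \Var_\mu(g) - \EE \Var_{\mu_N}(g)
    \lesssim \EE \sum_{t<N} \big( \sqrt{\pi_t} + \sqrt\delta \, \big)
    \lesssim (N\sqrt\delta)^{1/2}.
\end{equation*}
Since $\Var_\mu(g) = (g_1 - g_2)^2 \psi^2$, it follows that $\EE \psi(\mu_t)^2 \geq
\psi(\mu)^2/2$ for all $t \leq \sqrt T/C$. Finally,
\begin{equation*}
    \Delta(\mu,a)
    \geq \psi^2 \big( |r^*_1 - r^*_2| - |r_1(a) - r_2(a)| \big)
    \geq \psi^2/C - C\psi j .
\end{equation*}
Summing over $t \leq \sqrt T/C$ gives $\Reg(\mu) \geq \sqrt T/C - C$, as required.
\end{proof}

\end{document}
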